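\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\PSD}{{\cal PSD}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\title{On the Optimality of Doubly Nonnegative Relaxations\\ for Replicated Standard Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly nonnegative relaxation is one of many semidefinite relaxations of a standard quadratic program. We show that, once an instance is replicated, no relaxation of moderate size does asymptotically better. Given an instance in $n$ variables, normalized to have coefficients in $[0,1]$, take $m$ disjoint copies, repeat each variable $t$ times, and list the $N=mnt$ variables in random order. After rescaling, neither the optimal value nor the doubly nonnegative bound changes. Consider any semidefinite relaxation whose feasible region does not depend on the order and has size at most $2^d$, where $d\ge2\log N$. We prove that, with high probability, it improves on the doubly nonnegative bound by at most $O(d\sqrt{\log N/\min\{m,t\}})$. Conversely, an explicit relaxation nearly closes the gap once $d$ exceeds $\sqrt{\min\{m,t\}}$ by a factor polynomial in $n$ and $\log N$. Thus, for a fixed instance and $m=t\to\infty$, the best bound attainable with size $2^{N^c}$ is the doubly nonnegative bound if $0<c<1/4$, and the optimal value if $c>1/4$. In particular, an instance has an exact doubly nonnegative relaxation if and only if some sequence of such relaxations of polynomial size is asymptotically exact on its replications.
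\end{abstract}

\section{Introduction}\label{intro}

For a real symmetric $n\times n$ matrix $Q$, the associated standard quadratic program is
\[
\textrm{(StQP)}\quad \nu(Q)=\min\{x^TQx: x\in\Delta_n\},\qquad \Delta_n=\{x\in\R^n: e^Tx=1,\ x\ge0\}.
\]
Its objective is linear in $xx^T$. Every set that contains the matrices $xx^T$, $x\in\Delta_n$, therefore gives a lower bound on $\nu(Q)$. The convex hull of these matrices gives the completely positive formulation \cite{Bomze2000}, which is exact but NP-hard. Asking only for a positive semidefinite matrix with nonnegative entries that sum to one gives the \emph{doubly nonnegative bound} $\ell(Q)$.

G\"okmen and Y{\i}ld{\i}r{\i}m \cite{GY} described the set $\cQ^n$ of matrices with $\ell(Q)=\nu(Q)$ algebraically. They also produced instances with a positive gap in every dimension $n\ge5$ by enlarging, scaling, and permuting a single $5\times5$ matrix. Their results suggest a question. Is a positive gap a defect of one particular relaxation, or does it reveal an obstruction that all small semidefinite relaxations share?

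A single instance cannot be such an obstruction, because the valid inequality $\la Q,X\ra\ge\nu(Q)$ closes its gap. We therefore consider the \emph{replications}
\begin{equation}\label{def_rep}
Q^{[m,t]}=m\,I_m\otimes Q\otimes E_t,\qquad N=mnt,
\end{equation}
where $E_t$ is the $t\times t$ matrix of ones. These consist of $m$ disjoint copies of $Q$ with each variable repeated $t$ times. We assume that the entries of $Q$ lie in $[0,1]$, which a shift and a scaling always achieve. Then $Q^{[m,t]}$ has the same values of $\nu$ and $\ell$ as $Q$. A relaxation may be tailored to $Q$, $m$, and $t$, but its feasible region must be fixed before the order of the $N$ variables is revealed. This is the usual model of extended formulations, and it covers every fixed semidefinite outer approximation of the completely positive cone. It does not cover preprocessing that detects the copies.

In this model, we prove the following results. Put $\tau=\min\{m,t\}$ and let $d\ge2\log N$.
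\begin{enumerate}
\item On $m$ disjoint copies of $Q$, level $r$ of Parrilo's hierarchy improves on $\ell(Q)$ by at most $O((r+2)^2/m)$ (Theorem~\ref{thm_sum}).
\item On all but a fraction $2^{-d}$ of the orderings of $Q^{[m,t]}$, an \emph{arbitrary} semidefinite relaxation of size at most $2^d$ improves on $\ell(Q)$ by at most $O(d\sqrt{\log N/\tau})$ (Theorem~\ref{thm_lower}). The implied constants in these two results are absolute.
\item An explicit relaxation of size at most $2^d$ comes within $O(n^{3/2}(\log N)^{5/2}\sqrt\tau/d)$ of $\nu(Q)$ on every ordering (Theorem~\ref{thm_upper}). For each fixed instance with a positive gap, the transition from $\ell(Q)$ to $\nu(Q)$ thus occurs at $d=\sqrt\tau$, up to logarithmic factors.
\item For fixed $Q$ and $m=t\to\infty$, the number $\ell(Q)$ is exactly the best limiting bound that relaxations of polynomial size can guarantee. This characterizes $\ell(Q)$ and $\cQ^n$ without reference to the doubly nonnegative cone (Theorem~\ref{thm_char}).
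\end{enumerate}

Section~\ref{prelim} fixes the model and collects the tools. Sections~\ref{sec_sum}, \ref{sec_lower}, and \ref{sec_upper} prove the first three results. Section~\ref{sec_char} contains the characterization and its consequences for the stable set problem, and Section~\ref{conc} lists some open questions.

\subsection{Literature Review}

The doubly nonnegative relaxation is always exact for $n\le4$ \cite{Diananda}. Families of exact instances in all dimensions appear in \cite{GY,BDDK}, and Chen \cite{Chen} proved exactness with high probability for a class of random instances. Stronger bounds come from the hierarchy of Parrilo \cite{Parrilo} and its relatives \cite{dKP,PVZ}. Baek and Vargas \cite{BV} recently proved that Parrilo's hierarchy finds the stability number $\alpha$ of a graph at level $\alpha-1$.

Some limits of these stronger bounds are known. No fixed level of the hierarchy captures all diagonal scalings of the Horn matrix \cite{DDGH}, and the copositive cone has no exact semidefinite representation for $n\ge5$ \cite{BKT}. The closest precursor of Theorem~\ref{thm_sum} is due to Laurent and Vargas \cite{LV}. If one copositive matrix is not a sum of a positive semidefinite and a nonnegative matrix, and another has a zero on the simplex, they show that their direct sum lies in none of Parrilo's cones. These results rule out exactness. Ours show that the entire gap of each instance survives, and determine the size at which it disappears.

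Lee, Raghavendra, and Steurer \cite{LRS} showed how to turn sum-of-squares degree bounds into size bounds for general semidefinite relaxations. Exponential bounds for constraint satisfaction problems and for several polytopes have since been obtained in \cite{KL,BI,OpenAI}. Section~\ref{sec_lower} follows this lifting strategy, with the pattern matrices of Sherstov \cite{Sherstov}, and we claim no novelty for the strategy itself. We prove the version that we need, which has logarithmic overhead and treats many copies at once. Our conclusion resembles Raghavendra's theorem \cite{Rag} that a basic semidefinite program is optimal for constraint satisfaction under the Unique Games Conjecture. Ours is unconditional, but concerns only relaxations.

Two further ideas are borrowed. The interpolation nodes in Lemma~\ref{lem_nodes} are adapted from \v{S}palek's dual polynomial \cite{Spalek}. Section~\ref{sec_upper} uses the Jackson kernel, as in \cite{LS}, and its square-root rate is suggested by quantum counting \cite{BHMT}.

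\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\cS^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. The symbols $e$, $e_j$, $E=ee^T$, and $I$ stand for the vector of ones, a unit vector, the matrix of ones, and the identity. Permutation matrices are denoted by $J$. The Schatten $p$-norm is $\|\cdot\|_p$, so $\|\cdot\|_2$ is the Frobenius norm. A matrix is \emph{normalized} if its entries lie in $[0,1]$. Unless stated otherwise, $\Ex$ is a uniform average. Logarithms are to base two. The letter $C$ denotes a positive absolute constant that may change between occurrences.

\section{Preliminaries}\label{prelim}

\subsection{The Doubly Nonnegative Relaxation and Replications}

Let $\PSD^n$ and $\cN^n$ be the cones of positive semidefinite and of entrywise nonnegative matrices in $\cS^n$. A matrix $M$ is \emph{copositive} if $x^TMx\ge0$ for all $x\ge0$, so $\nu(Q)$ is the largest $\lambda$ for which $Q-\lambda E$ is copositive. By conic duality,
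\begin{align*}
\ell(Q)&=\min\{\la Q,X\ra:\la E,X\ra=1,\ X\in\PSD^n\cap\cN^n\}\\
&=\max\{\lambda: Q-\lambda E\in\PSD^n+\cN^n\}.
\end{align*}
Both $\nu$ and $\ell$ are positively homogeneous, and both increase by $\lambda$ when $\lambda E$ is added to $Q$. Normalizing $Q$ therefore does not affect membership in $\cQ^n$.

\begin{lemma}\label{lem_inv}
If $Q$ is normalized, then $\nu(Q^{[m,t]})=\nu(Q)$ and $\ell(Q^{[m,t]})=\ell(Q)$.
\end{lemma}
\begin{proof}
The maps $x\mapsto (e\otimes x\otimes e)/(mt)$ and $X\mapsto (E_m\otimes X\otimes E_t)/(mt)^2$ preserve feasibility and objective values. For the reverse inequalities, take $\lambda=\nu(Q)$ or $\lambda=\ell(Q)$ in
\[
Q^{[m,t]}-\lambda E_N=mI_m\otimes(Q-\lambda E_n)\otimes E_t+\lambda(mI_m-E_m)\otimes E_n\otimes E_t .
\]
The first term is copositive, or lies in $\PSD^N+\cN^N$, respectively. The second is positive semidefinite because $\lambda\ge0$.
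\end{proof}

\subsection{General Semidefinite Relaxations}

Let $N\ge2$. A \emph{semidefinite relaxation of size $r$} is a set $\cF\subseteq\cS^N$ that contains $xx^T$ for every $x\in\Delta_N$ and has the form $\cF=\Phi(\PSD^r\cap{\cal A})$, where $\cal A$ is an affine subspace and $\Phi$ is an affine map. For $R\in\cS^N$, it gives the bound
\[
\ell_\cF(R)=\inf\{\la R,X\ra:X\in\cF\}\le\nu(R).
\]
The doubly nonnegative relaxation and the cone $\cN^N$ both have size at most $N^2$. We use the following standard factorization \cite{FMPTW,GPT}.

\begin{lemma}\label{lem_fact}
Let $\cF$ have size $r$. There are matrices $P_x\in\PSD^{r+1}$, $x\in\Delta_N$, with the following property. Whenever $\ell_\cF(R)\ge\lambda$, some $B\in\PSD^{r+1}$ satisfies $x^TRx-\lambda=\la B,P_x\ra$ for all $x\in\Delta_N$.
\end{lemma}
\begin{proof}
After passing to a face of $\PSD^r$, we may assume that $\cal A$ contains a positive definite matrix. Choose $Y_x\in\PSD^r\cap{\cal A}$ with $\Phi(Y_x)=xx^T$. Strong duality gives $B_0\succeq0$ such that $\la R,\Phi(Y)\ra-\ell_\cF(R)=\la B_0,Y\ra$ on $\cal A$. Take $P_x=Y_x\oplus1$ and $B=B_0\oplus(\ell_\cF(R)-\lambda)$.
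\end{proof}

\subsection{Pseudo-Expectations on the Unit Simplex}

A \emph{pseudo-expectation of degree $D$} on $\Delta_q$ is a linear functional $\Lambda$ on the polynomial functions of degree at most $D$ on $\Delta_q$ such that $\Lambda(1)=1$ and
\begin{equation}\label{pos}
\Lambda(y^\gamma g^2)\ge0\quad\text{for all monomials $y^\gamma$ and polynomials $g$ with }|\gamma|+2\deg g\le D.
\end{equation}
For $W\in\cS^q$ and $D\ge2$, let $\ell_D(W)$ be the minimum of $\Lambda(y^TWy)$ over all such $\Lambda$. Level $r$ of Parrilo's hierarchy certifies a bound $\lambda$ by writing $(e^Ty)^r\,y^T(W-\lambda E)y$ as a sum of terms $y^\gamma g^2$ of degree $r+2$. Its value is therefore at most $\ell_{r+2}(W)$.

The next bound does not depend on the dimension. It also shows that the minimum defining $\ell_D$ is attained.

\begin{lemma}\label{lem_norm}
Every pseudo-expectation of degree $D$ satisfies $|\Lambda(f)|\le8^D\max_{\Delta_q}|f|$.
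\end{lemma}
\begin{proof}
Using $e^Ty=1$, write $f$ as a form $\sum F_{i_1\ldots i_D}y_{i_1}\cdots y_{i_D}$ with symmetric coefficients. The polarization formula
\[
F_{i_1\ldots i_D}=\frac1{D!}\sum_{S\subseteq[D]}(-1)^{D-|S|}f\Big(\sum_{j\in S}e_{i_j}\Big)
\]
bounds each coefficient by $(2^DD^D/D!)\max_{\Delta_q}|f|\le8^D\max_{\Delta_q}|f|$. The numbers $\Lambda(y_{i_1}\cdots y_{i_D})$ are nonnegative and sum to one.
\end{proof}

\subsection{Matrix Inequalities}

We need two known results.

\begin{theorem}[Ando \cite{Ando}]\label{thm_ando}
If $A,B\succeq0$, $0<\theta\le1$, and $s\ge1$, then $\|A^\theta-B^\theta\|_s\le\|\,|A-B|^\theta\|_s$.
\end{theorem}

For $1<p\le2$ and a random positive semidefinite matrix $B$ on a finite probability space, let
\[
H_p(B)=\Ex\tr B^p-\tr(\Ex B)^p.
\]

\begin{theorem}[Chen and Tropp \cite{CT}]\label{thm_ct}
If $B$ is a function of two independent random variables $a$ and $a'$, then $H_p(B)\le\Ex H_p(B\mid a)+\Ex H_p(B\mid a')$. Here $H_p(B\mid a)$ is computed under the conditional distribution given $a$.
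\end{theorem}

Since $\Ex H_p(B\mid a)=H_p(B)-H_p(\Ex[B\mid a])$, this says that $H_p(\Ex[B\mid a])+H_p(\Ex[B\mid a'])\le H_p(B)$. By induction, if $B$ is a function of independent $a_1,\ldots,a_L$, then
\begin{equation}\label{superadd}
\sum_{l=1}^LH_p(\Ex[B\mid a_l])\le H_p(B).
\end{equation}

\section{Direct Sums in Parrilo's Hierarchy}\label{sec_sum}

In this section, we extend a doubly nonnegative matrix to a pseudo-expectation of high degree on many copies of an instance. On one copy, we prescribe the moments of degree at most two. We then restore positivity by adding a small measure far from the origin. Having many copies leaves room for this measure inside the simplex.

\subsection{An Interpolation Inequality}

\begin{lemma}\label{lem_nodes}
There is an absolute constant $C_0$ with the following property. For each $D\ge2$, there are a finite set $\Theta\subseteq[1,\infty)$ and weights $w_\theta>0$ such that
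\[
\sum_{\theta\in\Theta}w_\theta\,\theta^2\exp\Big(\frac\theta{2D}\Big)\le C_0,
\]
and every polynomial $g(u)=g_0+g_1u+g_2u^2+\cdots$ of degree at most $D$ satisfies
\[
\max\{g_1^2,g_2^2\}\le\sum_{\theta\in\Theta}w_\theta\,g(\theta)^2 .
\]
\end{lemma}
\begin{proof}
Let $\Theta=\{1^2,2^2,\ldots,D^2\}\cup\{2,3,5\}$. The Lagrange polynomial of the node $\theta$ has the form $c_\theta\prod_{\theta'\ne\theta}(1-u/\theta')$. Since $\sum_{\theta'}1/\theta'<3$, its linear and quadratic coefficients are at most $5|c_\theta|$ in absolute value. Hence $|g_1|$ and $|g_2|$ are at most $5\sum_\theta|c_\theta g(\theta)|$. For $\theta=l^2$,
\[
|c_\theta|=\frac{2(D!)^2}{(D-l)!\,(D+l)!}\prod_{j\in\{2,3,5\}}\frac j{|l^2-j|}\le C\,l^{-6}\exp\Big(-\frac{l^2}{2D}\Big),
\]
because the first factor equals $2\prod_{i=1}^l\big(1-\frac{2i-1}{D+i}\big)$. For $\theta\in\{2,3,5\}$, the number $|c_\theta|$ is bounded independently of $D$, because $\prod_{l\ge1}(1-\theta/l^2)$ converges to a nonzero limit. Thus $\sum_\theta|c_\theta|\theta^2\exp(\theta/(2D))\le C$. By the Cauchy--Schwarz inequality, the weights $w_\theta=25|c_\theta|\sum_{\theta'}|c_{\theta'}|$ have both properties.
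\end{proof}

\subsection{A Functional on the Nonnegative Orthant}

Let $X\in\PSD^n\cap\cN^n$ satisfy $\la E,X\ra=1$, and put $x=Xe\in\Delta_n$. Define a linear functional $\Lambda_0$ on $\R[y_1,\ldots,y_n]$ by
\[
\Lambda_0(1)=1,\qquad\Lambda_0(y_i)=x_i,\qquad\Lambda_0(y_iy_j)=X_{ij},\qquad\Lambda_0(y^\gamma)=0\quad(|\gamma|\ge3).
\]
Draw a random point $v\in\Delta_n$ as follows. With probability $X_{ij}/2$ for each ordered pair $(i,j)$, take $v=(e_i+e_j)/2$. With probability $x_i/2$ for each $i$, take $v=e_i$. For $\varepsilon>0$, define
\begin{equation}\label{def_L1}
\Lambda_1(f)=\Lambda_0(f)+\varepsilon f(0)+32\varepsilon^3\sum_{\theta\in\Theta}w_\theta\,\Ex_vf(\theta v/\varepsilon).
\end{equation}

\begin{lemma}\label{lem_block}
The functional $\Lambda_1$ satisfies \eqref{pos}.
\end{lemma}
\begin{proof}
By absorbing even powers into $g$, we may assume that $\gamma\in\{0,1\}^n$. The last two terms of \eqref{def_L1} are nonnegative on $y^\gamma g^2$. If $|\gamma|\ge2$, so is the first, since $X\in\cN^n$. For the other cases, write $g=g_0+b^Ty+y^TAy+\cdots$ with $A\in\cS^n$.

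If $\gamma=e_i$, then
\[
\Lambda_0(y_ig^2)=\sum_jX_{ij}\big((g_0+b_j)^2-b_j^2\big)\ge-\sum_jX_{ij}b_j^2 .
\]
Apply Lemma~\ref{lem_nodes} to $u\mapsto g(uv/\varepsilon)$ and use $\theta\ge1$. The last term of \eqref{def_L1} is then at least
\[
32\,\Ex_v\big[v_i(b^Tv)^2\big]\ge\sum_jX_{ij}\big(2(b_i+b_j)^2+16b_i^2\big)\ge\sum_jX_{ij}b_j^2 .
\]

If $\gamma=0$, then $X\succeq0$ gives
\[
\Lambda_0(g^2)+\varepsilon g_0^2=(g_0e+b)^TX(g_0e+b)+2g_0\la A,X\ra+\varepsilon g_0^2\ge-\la A,X\ra^2/\varepsilon .
\]
The identity $X=\frac12\sum_{i,j}X_{ij}(e_i+e_j)(e_i+e_j)^T-\sum_ix_ie_ie_i^T$ shows that $|\la A,X\ra|\le4\,\Ex_v|v^TAv|$. By Lemma~\ref{lem_nodes}, the last term of \eqref{def_L1} is at least $32\,\Ex_v(v^TAv)^2/\varepsilon\ge\la A,X\ra^2/\varepsilon$.
\end{proof}

\subsection{Passing to the Unit Simplex}

\begin{theorem}\label{thm_sum}
For every normalized $Q\in\cS^n$ and all integers $m\ge1$ and $D\ge2$,
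\[
m\,\ell_D(I_m\otimes Q)\le\ell(Q)+C\,\frac{D^2}m .
\]
\end{theorem}
\begin{proof}
Put $\varepsilon=8D^2/m$. Evaluation at the barycenter shows that the left-hand side is at most one. We may therefore assume that $\varepsilon$ is below a small absolute constant. Construct $\Lambda_1$ from an optimal solution $X$ of the doubly nonnegative relaxation of $Q$.

Write $y=(y^1,\ldots,y^m)$ with $y^j\in\R^n$. The product functional $\Lambda_1^{\otimes m}$ satisfies \eqref{pos}. Indeed, for fixed $\gamma$, the bilinear form $(g,g')\mapsto\Lambda_1^{\otimes m}(y^\gamma gg')$ on the admissible polynomials is a restriction of a tensor product of forms that are positive semidefinite by Lemma~\ref{lem_block}. For a polynomial function $f$ of degree at most $D$ on $\Delta_{mn}$, let $f^h$ be the unique form of degree $D$ that extends it, and set
\[
\Lambda(f)=\frac{\Lambda_1^{\otimes m}(f^h)}{\Lambda_1^{\otimes m}((e^Ty)^D)} .
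\]
The form $(y^\gamma g^2)^h$ is a power of $e^Ty$ times a monomial times a square. Hence $\Lambda$ is a pseudo-expectation of degree $D$, provided that the denominator is positive.

To evaluate $\Lambda$, let $\sigma=e^Ty^1$, $\varphi=(y^1)^TQy^1$, and
\[
a_k=\frac{\Lambda_1(\sigma^k)}{k!},\qquad b_k=\frac{\Lambda_1(\varphi\sigma^k)}{k!},\qquad Z_{m,j}=\sum_{k_1+\cdots+k_m=j}a_{k_1}\cdots a_{k_m}.
\]
These numbers are nonnegative, $1\le a_0\le1+2\varepsilon$, and $a_1\ge1$. The denominator equals $D!\,Z_{m,D}$, which is positive since $m>D$. By the multinomial theorem,
\begin{equation}\label{value}
\Lambda(\varphi)=\frac1{D(D-1)Z_{m,D}}\sum_{k=0}^{D-2}b_kZ_{m-1,D-2-k}.
\end{equation}
A tuple $(k_1,\ldots,k_m)$ with sum $j-1$ has at least $m-j+1$ zeros, and a tuple with sum $j$ has at most $j$ ones. Counting the ways to change a zero into a one gives
\[
a_1(m-j+1)Z_{m,j-1}\le a_0\,j\,Z_{m,j}.
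\]
With $\rho=a_0/(m-D)$, we obtain $Z_{m,j-1}\le j\rho Z_{m,j}$ for $1\le j\le D$. Also $Z_{m-1,j}\le Z_{m,j}$ because $a_0\ge1$. Thus \eqref{value} and \eqref{def_L1} yield
\[
\Lambda(\varphi)\le\rho^2\sum_{k\ge0}b_k(D\rho)^k\le\rho^2\Big(\ell(Q)+32\varepsilon\sum_\theta w_\theta\,\theta^2\exp(D\rho\theta/\varepsilon)\Big).
\]
We have $m\rho\le1+3\varepsilon\le4$, so $D\rho/\varepsilon\le1/(2D)$. By symmetry among the copies and Lemma~\ref{lem_nodes},
\[
m\,\ell_D(I_m\otimes Q)\le m^2\Lambda(\varphi)\le(1+3\varepsilon)^2\big(\ell(Q)+32C_0\varepsilon\big)\le\ell(Q)+C\varepsilon.\qedhere
\]
\end{proof}

\section{Semidefinite Relaxations That Retain the Gap}\label{sec_lower}

We now show that repeating the variables makes an arbitrary relaxation essentially no stronger than $\ell_{2d}$, where $2^d$ bounds its size.

\subsection{Square Roots of Conditional Expectations}

Fix $1<p\le2$, $K\ge1$, and an orthonormal basis $\chi_0=1,\chi_1,\ldots,\chi_{q-1}$ of the real functions on $\Z_q$ under the uniform distribution.

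\begin{lemma}\label{lem_step}
Let $B:\Z_q\to\PSD^r$, write $B(c)^{1/2}=\sum_i\chi_i(c)R_i$, and let $R=[R_0,\sqrt KR_1,\ldots,\sqrt KR_{q-1}]$. Then
\[
\tr(R^TR)^p\le\tr(\Ex B)^p+\frac{3K^2}{p-1}H_p(B).
\]
\end{lemma}
\begin{proof}
Put
\[
A=\Ex B,\qquad Y=\Ex(B^{1/2}-A^{1/2})^2,\qquad\kappa=\Ex\|B^{p/2}-A^{p/2}\|_2^2 .
\]
The $R_i$ are symmetric. Orthonormality gives $A=\sum_{i\ge0}R_i^2$ and $Y=(R_0-A^{1/2})^2+\sum_{i\ge1}R_i^2$. Hence $RR^T\preceq A+KY$.

For $u\ge0$, H\"older's inequality and Theorem~\ref{thm_ando} give
\[
\tr\big[((A+uY)^{p-1}-A^{p-1})Y\big]\le\|(uY)^{p-1}\|_{p/(p-1)}\|Y\|_p=u^{p-1}\tr Y^p .
\]
Integrating the derivative of $\tr(A+uY)^p$ over $[0,K]$, we get
\begin{equation}\label{smooth}
\tr(R^TR)^p\le\tr(A+KY)^p\le\tr A^p+pK\tr(A^{p-1}Y)+K^p\tr Y^p .
\end{equation}
Convexity and Theorem~\ref{thm_ando} with $\theta=1/p$ and $s=2p$ give $\tr Y^p\le\Ex\|B^{1/2}-A^{1/2}\|_{2p}^{2p}\le\kappa$.

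Next, all $a,b\ge0$ satisfy
\begin{equation}\label{scalar}
a^{p-1}(\sqrt b-\sqrt a)^2\le(b^{p/2}-a^{p/2})^2\le\frac{b^p-a^p-pa^{p-1}(b-a)}{p-1}.
\end{equation}
By homogeneity and continuity, it suffices to check this for $a=1$. The first inequality then holds because $p\ge1$. The second is the weighted arithmetic--geometric mean inequality $pb\le(2p-2)b^{p/2}+(2-p)b^p$.

Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $A$ and $B(c)$. For any functions $f$ and $g$, we have $\tr f(A)g(B(c))=\sum_{i,j}(u_i^Tv_j)^2f(a_i)g(b_j)$. Sum \eqref{scalar} with the weights $(u_i^Tv_j)^2$ and average over $c$. Since $\Ex B=A$, this gives
\[
\tr(A^{p-1}Y)\le\kappa\le H_p(B)/(p-1).
\]
The lemma follows from \eqref{smooth} and $pK+K^p\le3K^2$.
\end{proof}

A matrix-valued function on $\Z_q^k$ has an expansion $G(u)=\sum_\alpha\chi_\alpha(u)G_\alpha$, where $\chi_\alpha(u)=\prod_i\chi_{\alpha_i}(u_i)$. Let $\wt(\alpha)$ be the number of nonzero entries of $\alpha$. We denote by $\widehat G$ the matrix obtained by placing the blocks $K^{\wt(\alpha)/2}G_\alpha$ side by side. For an array $a\in\Z_q^{k\times L}$ and $s\in[L]^k$, let $a_s=(a_{1s_1},\ldots,a_{ks_k})$.

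\begin{proposition}\label{prop_root}
Let $L\ge3K^2/(p-1)$ and $B:\Z_q^{k\times L}\to\PSD^r$. There are matrix-valued functions $G^s$ on $\Z_q^k$, $s\in[L]^k$, such that
\[
G^s(u)^TG^s(u)=\Ex[B(a)\mid a_s=u]\quad\text{for all }s,u,\qquad\Ex_s\|\widehat{G^s}\|_{2p}^{2p}\le\Ex_a\tr B(a)^p .
\]
\end{proposition}
\begin{proof}
We use induction on $k$, for all $r$ at once. For $k=0$, take $G=B^{1/2}$.

For $k\ge1$, let $a'$ consist of the last $k-1$ rows of $a$. For fixed $a'$ and $l\in[L]$, apply Lemma~\ref{lem_step} to $c\mapsto\Ex[B\mid a_{1l}=c,\,a']$, and put $B_l(a')=R^TR\in\PSD^{qr}$. Let $V(c)$ be the block column with blocks $I,K^{-1/2}\chi_1(c)I,\ldots,K^{-1/2}\chi_{q-1}(c)I$. Then
\[
\Ex[B\mid a_{1l}=c,\,a']=V(c)^TB_l(a')V(c).
\]
Lemma~\ref{lem_step}, inequality \eqref{superadd}, and the bound on $L$ give
\begin{equation}\label{potential}
\Ex_l\tr B_l(a')^p\le\tr(\Ex[B\mid a'])^p+H_p(B\mid a')=\Ex[\tr B^p\mid a'].
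\end{equation}
The induction hypothesis, applied to $B_l$, gives functions $G_l^{s'}$ for $s'\in[L]^{k-1}$. Define $G^{(l,s')}(c,u')=G_l^{s'}(u')V(c)$. This has the required product. Moreover, $\widehat{G^{(l,s')}}$ and $\widehat{G_l^{s'}}$ agree up to the order of their columns. The norm bound follows by averaging \eqref{potential} over $a'$.
\end{proof}

\subsection{A Signed Measure}

We identify $[q]$ with $\Z_q$. A function on $\Z_q^k$ has \emph{degree at most $d$} if it is a sum of functions of at most $d$ coordinates each. Equivalently, it is a combination of the $\chi_\alpha$ with $\wt(\alpha)\le d$.

\begin{lemma}\label{lem_measure}
Let $W\in\cS^q$ be normalized, let $k,d\ge1$, and put $f_W(z)=k^{-2}\sum_{i,j=1}^kW_{z_iz_j}$. There is a function $\mu:\Z_q^k\to\R$ such that
\begin{enumerate}
\item[(i)] $\sum_z\mu(z)=1$ and $\sum_z|\mu(z)|\le2^{6d}$;
\item[(ii)] $\sum_z\mu(z)g(z)^2\ge0$ for every $g$ of degree at most $d$;
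\item[(iii)] $\sum_z\mu(z)f_W(z)\le\ell_{2d}(W)+1/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda$ attain $\ell_{2d}(W)$. For $y\in\Delta_q$, let $\Ex^y$ denote the expectation when $z_1,\ldots,z_k$ are independent with law $y$. If $h$ has degree at most $2d$, then $\Ex^yh$ is a polynomial function of degree at most $2d$ on $\Delta_q$, bounded by $\max|h|$. By Lemma~\ref{lem_norm}, the functional $h\mapsto\Lambda(\Ex^yh)$ has norm at most $8^{2d}$. Extend it to all functions on $\Z_q^k$ by the Hahn--Banach theorem, and let $\mu$ represent the extension. This proves (i). Part (iii) follows from
\[
\Ex^yf_W=\Big(1-\frac1k\Big)y^TWy+\frac1k\sum_cW_{cc}\,y_c .
\]

For (ii), let $U\subseteq[k]$ and $z,z'\in\Z_q^U$. In each coordinate $i\in U$, take the difference of $g$ between the values $z_i$ and $z_i'$. Average the result over the other coordinates with law $y$, and call it $g_{U,z,z'}(y)$. This function vanishes if $|U|>d$, and otherwise is a polynomial function of degree at most $d-|U|$. In one coordinate,
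\[
\Ex^yh^2=(\Ex^yh)^2+\frac12\sum_{c,c'}y_cy_{c'}\big(h(c)-h(c')\big)^2 .
\]
Applying this identity to each coordinate in turn gives
\[
\Ex^yg^2=\sum_{|U|\le d}2^{-|U|}\sum_{z,z'\in\Z_q^U}\Big(\prod_{i\in U}y_{z_i}y_{z_i'}\Big)g_{U,z,z'}(y)^2 .
\]
By \eqref{pos}, $\Lambda$ is nonnegative on every term.
\end{proof}

\subsection{Arbitrary Relaxations}

\begin{proposition}\label{prop_lift}
Let $W\in\cS^q$ be normalized, and let $R\in\cS^N$, $N\ge2$, have $I_M\otimes W\otimes E_t$ as a principal submatrix. Let $d\ge\log N$ be an integer, and let $\cF\subseteq\cS^N$ be a semidefinite relaxation of size at most $2^d$. For a uniformly random permutation matrix $J$, with probability at least $1-2^{-d}$,
\[
\ell_\cF(J^TRJ)\le\frac1M\Big(\ell_{2d}(W)+C\,\frac{\log N}t\Big).
\]
\end{proposition}
\begin{proof}
Put $K=2^{31}$ and $L=\lceil3K^2\log N\rceil$. Since $\nu(R)\le1/M$, the claim is trivial, for large $C$, if $N<8$ or $t<L$. Otherwise define $p\in(1,2]$, $k\ge1$, and $\lambda>0$ by
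\[
1-\frac1p=\frac1{\log N},\qquad k=\lfloor t/L\rfloor,\qquad\lambda=\frac{\ell_{2d}(W)+1/k}M+\frac1N .
\]
Note that $L\ge3K^2/(p-1)$. As $1/k\le2L/t$ and $N\ge Mt$, it suffices to show that $\ell_\cF(J^TRJ)>\lambda$ has probability at most $2^{-d}$. Suppose that the probability is larger.

\smallskip\noindent\emph{Step 1: A product family of orderings.}
Index a principal submatrix $I_M\otimes W\otimes E_{kL}$ of $R$ by $(j,c,i,l)\in[M]\times\Z_q\times[k]\times[L]$. For $a\in\Z_q^{Mk\times L}$, let $R^a$ be the reordering of $R$ that puts the index $(j,c+a_{jil},i,l)$ in position $(j,c,i,l)$ and fixes all other indices. For each $a$, the matrices $J^TR^aJ$ and $J^TRJ$ have the same distribution. By averaging, after replacing $\cF$ with $J_0\cF J_0^T$ for a suitable $J_0$, the set
\[
\Omega=\{a:\ell_\cF(R^a)>\lambda\}
\]
has density $\omega>2^{-d}$.

For $s\in[L]^{Mk}$ and $v\in\Z_q^{Mk}$, let $x^{s,v}\in\Delta_N$ be uniform on the $Mk$ positions $(j,v_{ji},i,s_{ji})$. Then
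\[
(x^{s,v})^TR^ax^{s,v}=f(a_s+v),\qquad\text{where}\quad f(z)=\frac1{M^2}\sum_{j=1}^Mf_W(z^j)\le1
\]
and $z=(z^1,\ldots,z^M)\in(\Z_q^k)^M$. We call the $z^j$ the \emph{groups} of $z$.

\smallskip\noindent\emph{Step 2: Normalizing the factorization.}
Lemma~\ref{lem_fact} gives positive semidefinite matrices with $\la B_0(a),P_{s,v}\ra=f(a_s+v)-\lambda>0$ for $a\in\Omega$. Restrict them to the range of the average of $B_0$ over $\Omega$ and apply a congruence. We may then assume that this average is $I_r$, where $1\le r\le2^{d+1}$. It follows that $\tr P_{s,v}\le1$, so $P_{s,v}\preceq I$.

By Markov's inequality, at least half of the elements of $\Omega$ satisfy $\tr B_0(a)\le2r$. On these elements put $\beta(a)=1/\omega$ and $B(a)=B_0(a)/\omega$. Elsewhere put $\beta(a)=0$ and $B(a)=0$. Then $\Ex\beta\ge1/2$, $\Ex B\preceq I$, $B\preceq(2r/\omega)I$, and
\begin{equation}\label{slack}
\la B(a),P_{s,v}\ra=\beta(a)\big(f(a_s+v)-\lambda\big)\quad\text{for all }a,s,v.
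\end{equation}
In particular, $\Ex\tr B^p\le2r^2/\omega$. Apply Proposition~\ref{prop_root} with $Mk$ rows, and put $\Upsilon_s=\|\widehat{G^s}\|_{2p}^2$. Jensen's inequality gives
\begin{equation}\label{ups}
\Ex_s\Upsilon_s\le(2r^2/\omega)^{1/p}\le2r^2/\omega .
\end{equation}

Let $\mu$ be as in Lemma~\ref{lem_measure}, and define
\[
\Gamma_s=\Ex_v\sum_z\mu^{\otimes M}(z)\tr\big(G^s(z-v)P_{s,v}G^s(z-v)^T\big).
\]
By \eqref{slack}, the trace equals $(f(z)-\lambda)\,\Ex[\beta\mid a_s=z-v]$. Its average over $v$ is $(f(z)-\lambda)\,\Ex\beta$. Lemma~\ref{lem_measure} (i) and (iii) therefore give
\begin{equation}\label{negative}
\Gamma_s\le-\frac1{2N}\quad\text{for every }s.
\end{equation}

\smallskip\noindent\emph{Step 3: Decay of the coefficients.}
Fix $s$ and write $G=G^s$. At most $(Mkq)^h\le N^h$ indices $\alpha$ have weight $h$. The corresponding submatrix of $\widehat G$ has rank at most $rN^h$. By H\"older's inequality for its singular values,
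\[
K^h\sum_{\wt(\alpha)=h}\|G_\alpha\|_2^2\le(rN^h)^{1-1/p}\,\Upsilon_s\le r\,2^h\,\Upsilon_s .
\]
For $S\subseteq[M]$, let $G_S$ collect the terms $\chi_\alpha G_\alpha$ for which $S$ is exactly the set of groups where $\alpha$ has weight greater than $d$. Then $G=\sum_SG_S$. Summing over $h\ge d|S|$ gives
\begin{equation}\label{decay}
\eta_S^2:=\Ex_u\|G_S(u)\|_2^2\le2r\,\Upsilon_s\,2^{-30d|S|}.
\end{equation}

\smallskip\noindent\emph{Step 4: Approximate positivity.}
Expand $\Gamma_s=\sum_{S,T}\Gamma_{ST}$, where
\[
\Gamma_{ST}=\Ex_v\sum_z\mu^{\otimes M}(z)\tr\big(G_S(z-v)P_{s,v}G_T(z-v)^T\big).
\]
Let $U=[M]\setminus(S\cup T)$. Fix $v$ and the groups of $z$ in $S\cup T$. The entries of $G_S(z-v)$ and $G_T(z-v)$ have degree at most $d$ in each remaining group. By Lemma~\ref{lem_measure} (ii), $\mu^{\otimes U}$ defines a positive semidefinite bilinear form on this tensor product space. Taking $S=T=\emptyset$ shows that $\Gamma_{\emptyset\emptyset}\ge0$.

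In general, the Cauchy--Schwarz inequality and $0\preceq P_{s,v}\preceq I$ bound the absolute value of the sum over $z^U$ by $\sqrt{\psi_S\psi_T}$, where
\[
\psi_S=\sum_{z^U}\mu^{\otimes U}(z^U)\|G_S(z-v)\|_2^2\ge0
\]
and $\psi_T$ is defined likewise. Since $v$ is uniform and $\mu$ has total mass one, $\Ex_v\psi_S=\eta_S^2$. Hence $\Ex_v\sqrt{\psi_S\psi_T}\le\eta_S\eta_T$. Summing over the groups in $S\cup T$, and using Lemma~\ref{lem_measure} (i) and \eqref{decay}, we obtain
\[
|\Gamma_{ST}|\le2^{6d|S\cup T|}\eta_S\eta_T\le2r\,\Upsilon_s\,2^{-9d(|S|+|T|)} .
\]
Since $M\le N\le2^d$, it follows that
\[
\Gamma_s\ge-2r\,\Upsilon_s\big((1+2^{-9d})^{2M}-1\big)\ge-8rM\,2^{-9d}\,\Upsilon_s .
\]
By \eqref{ups} and $N\ge8$,
\[
\Ex_s\Gamma_s\ge-\frac{16r^3M}\omega\,2^{-9d}\ge-128\cdot2^{-4d}\ge-\frac1{4N}.
\]
This contradicts \eqref{negative}.
\end{proof}

Combining Proposition~\ref{prop_lift} with Theorem~\ref{thm_sum} gives our main estimate.

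\begin{theorem}\label{thm_lower}
Let $Q\in\cS^n$ be normalized, $N=mnt\ge2$, and $\tau=\min\{m,t\}$. Let $d\ge\log N$ be an integer, and let $\cF\subseteq\cS^N$ be a semidefinite relaxation of size at most $2^d$. For a uniformly random permutation matrix $J$, with probability at least $1-2^{-d}$,
\[
\ell_\cF(J^TQ^{[m,t]}J)\le\ell(Q)+C\,d\sqrt{\frac{\log N}\tau}.
\]
\end{theorem}
\begin{proof}
Put $\varepsilon=d\sqrt{\log N/\tau}$. The left-hand side is at most $\nu(Q)\le1$, so we may assume that $\varepsilon\le1/4$. Let $b=\lceil d^2/\varepsilon\rceil\le2d^2/\varepsilon$. Then
\[
\frac{d^2}b\le\varepsilon,\qquad\frac{b\log N}t\le2\varepsilon,\qquad\frac bm\le2\varepsilon .
\]
Put $M=\lfloor m/b\rfloor$, so that $m/(Mb)\le1/(1-2\varepsilon)\le1+4\varepsilon$. Apply Proposition~\ref{prop_lift} to $R=I_m\otimes Q\otimes E_t$ and $W=I_b\otimes Q$. With the stated probability,
\[
\ell_\cF(J^TQ^{[m,t]}J)\le\frac m{Mb}\Big(b\,\ell_{2d}(I_b\otimes Q)+C\,\frac{b\log N}t\Big)\le(1+4\varepsilon)\big(\ell(Q)+C\varepsilon\big),
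\]
where the last step uses Theorem~\ref{thm_sum}. The claim follows since $\ell(Q)\le1$.
\end{proof}

\section{Semidefinite Relaxations That Nearly Close the Gap}\label{sec_upper}

We next show that the threshold $\sqrt\tau$ is correct up to factors polynomial in $n$ and $\log N$. The idea is to round each sum of $t$ repeated variables to a nonnegative number, with probabilities given by polynomials, and to apply copositivity to the rounded values.

\begin{lemma}\label{lem_round}
There is an absolute constant $C_1$ with the following property. For each integer $D\ge1$, there are a finite set $\Xi\subseteq[0,1]$ and polynomials $p_\xi$, $\xi\in\Xi$, of degree at most $4D$ such that, for $u\in[0,1]$,
\[
p_\xi(u)\ge0,\qquad\sum_\xi p_\xi(u)=1,\qquad\sum_\xi p_\xi(u)(\xi-u)^2\le\frac{C_1u}{D^2}.
\]
\end{lemma}
\begin{proof}
Write $u=\sin^2\theta$. Let $\Psi(\phi)$ be the multiple of $(\sin D\phi/\sin\phi)^6$ that is a probability density on $[-\pi/2,\pi/2]$. It is an even trigonometric polynomial in $2\phi$ of degree $3D-3$, and $\Psi(\phi)\le CD\min\{1,|D\phi|^{-6}\}$ on this interval. Its second and fourth moments are therefore $O(D^{-2})$ and $O(D^{-4})$.

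For $\psi=j\pi/(6D)$, $0\le j<6D$, give the point $\xi=\sin^2\psi$ the weight
\[
\frac\pi{12D}\big(\Psi(\psi-\theta)+\Psi(\psi+\theta)\big).
\]
This weight is even in $\theta$, and hence is a polynomial in $u$ of degree at most $3D$. Averaging over these nodes is exact for trigonometric polynomials in $2\psi$ of degree less than $6D$. The weights thus sum to one, and their mean square error is
\[
\int\big(\sin^2(\theta+\phi)-u\big)^2\Psi(\phi)\,d\phi\le\int\phi^2(2\sqrt u+|\phi|)^2\Psi(\phi)\,d\phi\le C\Big(\frac u{D^2}+\frac1{D^4}\Big).
\]
To remove the last term, consider
\[
\rho(u)=1-\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2=\frac2{D^2}\sum_{i,j=1}^D\sin^2((i-j)\theta).
\]
This polynomial has degree less than $D$. It satisfies $0\le\rho(u)\le\min\{1,2D^2u\}$ and $(1-\rho(u))u^2\le u/D^2$. Multiply all the weights by $\rho(u)$, and give the remaining weight $1-\rho(u)$ to $\xi=0$.
\end{proof}

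\begin{theorem}\label{thm_upper}
Let $N=mnt\ge2$, $\tau=\min\{m,t\}$, and let $d\ge2\log N$ be an integer. There is a semidefinite relaxation $\cF\subseteq\cS^N$ of size at most $2^d$ such that, for every normalized $Q\in\cS^n$ and every permutation matrix $J$,
\[
\ell_\cF(J^TQ^{[m,t]}J)\ge\nu(Q)-C\,n^{3/2}(\log N)^{5/2}\,\frac{\sqrt\tau}d .
\]
\end{theorem}
\begin{proof}
Let $H=1+\lceil\log m\rceil$ and $\sigma_h=2^h/m$ for $0\le h<H$. Introduce variables $x_{uh}$, $u\in[N]$, and put $x_u=\sum_hx_{uh}$. We call the following polynomials \emph{generators}:
\[
x_{uh},\qquad\sigma_h-x_{uh},\qquad x_{uh}(2x_{uh}-\sigma_h)\quad(h\ge1),\qquad\pm\Big(1-\sum_ux_u\Big).
\]
Fix $D\ge1$ and put $\kappa=4nHD+2$. Write $f\trianglerighteq g$ if $f-g$ is a sum of terms of degree at most $\kappa$, each of which is a square times a product of generators. Let $\cF$ consist of the matrices $(\Lambda(x_ux_{u'}))_{u,u'}$, where $\Lambda$ is a linear functional on polynomials of degree at most $\kappa$ with $\Lambda(1)=1$ and $\Lambda(f)\ge0$ whenever $f\trianglerighteq0$.

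Given $x\in\Delta_N$, put $x_{uh}=x_u$ for the least $h$ with $x_u\le\sigma_h$, and $x_{uh}=0$ for all other $h$. All generators are nonnegative at this point, so $xx^T\in\cF$. The conditions on $\Lambda$ are described by at most $(3NH+3)^\kappa$ semidefinite blocks of order at most $(NH+1)^\kappa$, and the entries of these blocks determine $\Lambda$. Thus $\cF$ has size at most $2^{C_2nD(\log N)^2}$ for an absolute constant $C_2$.

Choose $D=\lfloor d/(C_2n(\log N)^2)\rfloor$. If this is zero, the asserted bound is nonpositive for large $C$, and we use $\cF=\cN^N$ instead. Otherwise put
\[
\varepsilon=\frac{\sqrt{2C_1nH\tau}}D\le C\,n^{3/2}(\log N)^{5/2}\frac{\sqrt\tau}d .
\]
We show that the bound given by $\cF$ is at least $\nu(Q)-4\varepsilon$. Since $\cF\subseteq\cN^N$, we may assume that $3\varepsilon\le\nu(Q)\le1$.

Fix $J$ and one of the $m$ copies of $Q$. Let $S_i\subseteq[N]$ be the $t$ positions of its $i$th variable, and put
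\[
y_{ih}=\sum_{u\in S_i}x_{uh},\qquad y_i=\sum_hy_{ih},\qquad c_h=\tau\sigma_h .
\]
Both $y_{ih}$ and $c_h-y_{ih}$ are nonnegative combinations of $1$ and the linear generators. For the latter, use $\sigma_h-x_{uh}$ if $\tau=t$, and use $c_h\ge1$ and $1-\sum_ux_u$ if $\tau=m$. By the Markov--Luk\'acs theorem, a polynomial $g$ that is nonnegative on $[0,1]$ is a sum of squares multiplied by $1$, $u$, $1-u$, or $u(1-u)$, with no term of degree above $\deg g$. Hence $g(y_{ih}/c_h)\trianglerighteq0$, with terms of degree at most $\deg g$, whenever $\deg g\le\kappa$.

For $\xi=(\xi_{ih})\in\Xi^{nH}$, put $\delta_{ih}=c_h\xi_{ih}-y_{ih}$ and $\delta_i=\sum_h\delta_{ih}$. Then $\zeta=y+\delta$ is a constant nonnegative vector. The matrix $A=Q-\nu(Q)E$ is copositive and has entries in $[-1,1]$. We have
\[
y^TAy=\zeta^TA\zeta-2\delta^TAy-\delta^TA\delta,\qquad\zeta^TA\zeta\ge0,
\]
together with the following relations of degree two:
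\begin{gather*}
\frac n\varepsilon\delta_i^2+\frac\varepsilon n(Ay)_i^2\trianglerighteq2\delta_i(Ay)_i,\qquad(e^Ty)^2\trianglerighteq(Ay)_i^2,\\
n\sum_i\delta_i^2\trianglerighteq\delta^TA\delta,\qquad H\sum_h\delta_{ih}^2\trianglerighteq\delta_i^2 .
\end{gather*}
In the second relation, the difference is a product of two linear forms with nonnegative coefficients. In the other three, it is a sum of squares. Combining them gives
\begin{equation}\label{pointwise}
y^TAy+\varepsilon(e^Ty)^2+\frac{2nH}\varepsilon\sum_{i,h}\delta_{ih}^2\trianglerighteq0,
\end{equation}
again in degree two. Multiply \eqref{pointwise} by $\prod_{i,h}p_{\xi_{ih}}(y_{ih}/c_h)$ and sum over $\xi$. These weights sum to one, and the degree is at most $\kappa$. Lemma~\ref{lem_round} gives
\[
\frac{C_1c_hy_{ih}}{D^2}\trianglerighteq\sum_{\xi\in\Xi}p_\xi(y_{ih}/c_h)(c_h\xi-y_{ih})^2 .
\]
By the choice of $\varepsilon$, we obtain
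\[
y^TAy+\varepsilon(e^Ty)^2+\varepsilon\sum_{i,h}\sigma_hy_{ih}\trianglerighteq0 .
\]
The quadratic generators give $2y_{ih}^2\trianglerighteq\sigma_hy_{ih}$ for $h\ge1$. Also $(e^Ty)^2\trianglerighteq\sum_{i,h}y_{ih}^2$ and $\sigma_0=1/m$. Therefore
\[
y^TQy\trianglerighteq(\nu(Q)-3\varepsilon)(e^Ty)^2-\frac\varepsilon m\,e^Ty .
\]
Finally, sum this relation over the copies $y^1,\ldots,y^m$, multiply by $m$, and apply a feasible $\Lambda$. Since $m\sum_j(e^Ty^j)^2\trianglerighteq(\sum_ux_u)^2\trianglerighteq2\sum_ux_u-1$ and $\Lambda(\sum_ux_u)=1$, the objective value is at least $\nu(Q)-4\varepsilon$.
\end{proof}

Both operations in \eqref{def_rep} are thus needed for a lower bound of the form $2^{N^c}$. If $Q$ is fixed and either $m$ or $t$ is bounded, a relaxation of quasi-polynomial size reaches any fixed accuracy.

\section{A Characterization of Exact Instances}\label{sec_char}

Fix a normalized $Q\in\cS^n$, and take $t=m$, so that $N=nm^2$. For a sequence of semidefinite relaxations $\cF_m\subseteq\cS^{nm^2}$, define its \emph{limiting bound} for $Q$ as
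\[
\limsup_{m\to\infty}\ \min_J\ \ell_{\cF_m}(J^TQ^{[m,m]}J).
\]
For $c>0$, let $\lambda_c(Q)$ be the supremum of the limiting bounds of all sequences whose size is at most $2^{N^c}$ for large $m$.

\begin{theorem}\label{thm_char}
For every normalized $Q\in\cS^n$,
\[
\lambda_c(Q)=\begin{cases}\ell(Q),&0<c<1/4,\\ \nu(Q),&c>1/4.\end{cases}
\]
Consequently, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $Q\in\cQ^n$.
\item[(ii)] Some sequence of semidefinite relaxations of size polynomial in $N$ has limiting bound $\nu(Q)$.
\item[(iii)] For some $c\in(0,1/4)$, some sequence of semidefinite relaxations of size at most $2^{N^c}$ for large $m$ has limiting bound $\nu(Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_inv}, no limiting bound exceeds $\nu(Q)$, and the doubly nonnegative relaxations have limiting bound $\ell(Q)$. Here $\sqrt\tau=(N/n)^{1/4}$. If $c<1/4$, the error term in Theorem~\ref{thm_lower} tends to zero for $d=\lceil N^c\rceil$. If $c>1/4$, the error term in Theorem~\ref{thm_upper} tends to zero for $d=\lfloor N^c\rfloor$. This proves the formula. The doubly nonnegative relaxations show that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by the formula.
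\end{proof}

Replication has a simple meaning for graphs. If $A_G$ is the adjacency matrix of a graph $G$ with stability number $\alpha(G)$, then $\nu(I+A_G)=1/\alpha(G)$ \cite{MS}. Moreover, $I_m\otimes(I+A_G)\otimes E_t=I+A_{G'}$, where $G'$ is obtained from $m$ disjoint copies of $G$ by replacing every vertex with a clique of size $t$.

\begin{example}
Let $G$ be the five-cycle and $Q=I+A_G$. Then $\nu(Q)=1/2$ and $\ell(Q)=1/\sqrt5$ \cite{dKP}. For $t=m$, the graph $G'$ has $N=5m^2$ vertices and stability number $2m$. Fix $c<1/4$. By Theorem~\ref{thm_lower}, for almost all vertex orderings, a given relaxation of size at most $2^{N^c}$ certifies no upper bound on $\alpha(G')$ below $(\sqrt5-o(1))m$. For $t=1$, Theorem~\ref{thm_sum} gives the same conclusion for every level $o(\sqrt m)$ of Parrilo's hierarchy.
\end{example}

Since the constant in Theorem~\ref{thm_lower} does not depend on $n$, the instance may also grow with $m$.

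\begin{corollary}
Fix $0<c<1/4$. For infinitely many $N$, there is a graph $G'$ on $N$ vertices such that every semidefinite relaxation $\cF\subseteq\cS^N$ of size at most $2^{N^c}$ satisfies
\[
\ell_\cF\big(J^T(I+A_{G'})J\big)\le N^{-(1-4c)/6+o(1)}\,\nu(I+A_{G'})
\]
for all but a fraction $2^{-N^c}$ of the permutation matrices $J$.
\end{corollary}
\begin{proof}
Let $G$ be a uniformly random graph on $n$ vertices, and let $\bar A$ be the adjacency matrix of its complement. With high probability, $\alpha(G)=O(\log n)$, $\la E,\bar A\ra\ge n^2/4$, and $\bar A+C\sqrt n\,I\succeq0$ \cite{FK}. Fix such a graph and put $Q=I+A_G$. A multiple of $\bar A+C\sqrt n\,I$ is feasible for the doubly nonnegative relaxation and shows that $\ell(Q)=O(n^{-1/2})$.

Take $m=t=\lceil n^{(1+2c)/(1-4c)}\rceil$ and $d=\lceil N^c\rceil$. Then $N$ is of order $n^{3/(1-4c)}$, and $d/\sqrt m=O(n^{-1/2})$. With the stated probability, Theorem~\ref{thm_lower} bounds $\ell_\cF(J^TQ^{[m,m]}J)$ by $O(\sqrt{\log N/n})$. On the other hand, $\nu(Q^{[m,m]})=1/\alpha(G)$. The claim follows because $Q^{[m,m]}=m(I+A_{G'})$.
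\end{proof}

\section{Concluding Remarks}\label{conc}

For relaxations that are fixed independently of the order of the variables, replication turns every doubly nonnegative gap into a gap of asymptotically the same magnitude for all small semidefinite relaxations. For a fixed instance, the logarithm of the size needed to overcome it is $\sqrt{\min\{m,t\}}$, up to logarithmic factors. In this sense, the algebraic description of $\cQ^n$ in \cite{GY} also describes which instances can be solved asymptotically, after replication, by semidefinite relaxations of polynomial size.

Two questions remain open. Theorems~\ref{thm_lower} and \ref{thm_upper} leave a polylogarithmic window, and we do not know how the best bound moves from $\ell(Q)$ to $\nu(Q)$ within it. Our upper bound also depends polynomially on $n$, while our lower bound does not depend on it except through $\log N$. The correct threshold for instances that grow with $m$ and $t$ is therefore not determined.

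\end{document}
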